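# A Short Proof of the Canonical Form for Scalable Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Bouman and Sauer on scalable image priors. The theorem states that a strictly positive probability density on $\mathbb{R}^N$ is log-concave and scalable, for all real scale factors, exactly when its negative logarithm is a constant plus the $p$th power of a norm, with $p\ge 1$. Earlier arguments obtain the power law by solving a functional equation, and either assume or leave open the symmetry of the density. We obtain both properties at once from the fact that a change of variable does not alter the maximum of a function. The proof also shows that scalability is needed only for the two factors $2$ and $-3$.

## 1 Introduction

An image which is estimated from noisy measurements should not depend on the units in which they were recorded. In maximum *a posteriori* (MAP) estimation, this requirement restricts the choice of prior distribution. A second restriction comes from computation, since a convex energy is much easier to minimize than a nonconvex one. It is natural to ask which priors meet both requirements.

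Bouman and Sauer [1, 2] answered this question when they introduced the generalized Gaussian Markov random field. They called a density *scalable* if rescaling its argument changes its logarithm by an affine map, and found that a scalable density has convex energy precisely when that energy is a constant plus a power $p\ge1$ of a norm [1, Theorem 3]. Brette, Idier and Mohammad-Djafari [3] later classified scale invariant pairwise potentials without assuming convexity.

The closest recent work concerns deterministic regularization. Unser and Ducotterd [4, Theorem 2.3] showed that a continuous, convex, symmetric functional which is equivariant under scaling is a power of a seminorm. Unser [5, Proposition 2.2] treated continuous, nonnegative, symmetric functionals on $\mathbb{R}^N$ which need not be convex. These are the shortest earlier arguments we know, and both rest on Cauchy's functional equation. To recover the theorem of [1] from them, one must still prove that the energy is symmetric and that the seminorm is a norm.

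In this paper, we prove the full theorem without solving a functional equation. Integrability is used once, to show that the energy has a strict minimum at the origin. A comparison of two maxima then gives the power law for positive and negative factors together. Beyond elementary analysis, we use only the fact that a finite convex function on $\mathbb{R}^N$ is continuous [6, Corollary 10.1.1]. For completeness, we also give a short proof of the other principal result of [1], on the stability of the estimate.

## 2 Statistical Framework

### 2.1 MAP Estimation and Scalable Priors

Images are vectors $x\in\mathbb{R}^N$, with $N\ge1$. We write $|x|$ for Euclidean length, and reserve $\|x\|$ for the norm to be constructed. Given a log likelihood $L(y|x)$ and a prior density $g$, the MAP estimate is

$$\hat x(y)=\arg\max_x\,\{L(y|x)+\log g(x)\}.$$

Suppose that replacing $(x,y)$ by $(\alpha x,\alpha y)$ multiplies both terms by the same positive number, up to additive constants. Then the estimate scales with the data. This motivates the following definition from [1].

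**Definition 1** *A function $g:\mathbb{R}^N\to(0,\infty)$ is scalable if every real $\alpha$ admits real numbers $\beta(\alpha)$ and $\gamma(\alpha)$ such that*

$$\log g(\alpha x)=\beta(\alpha)\log g(x)+\gamma(\alpha)\quad\text{for almost every }x. \tag{1}$$

Nothing is assumed about the sign of $\beta$ or its dependence on $\alpha$. When $-\log g$ is convex, we work with the energy

$$u(x)=\log g(0)-\log g(x).$$

### 2.2 Proofs by Functional Equations

The proof in [1, Appendix C] finds an exponent $p$ from one factor $\alpha>1$. It extends the power law to integer powers of $\alpha$, then to rational powers, then by continuity to all factors above one, and finally to their reciprocals. Zeros of $u$ away from the origin are excluded by integrating over an infinite cylinder. As written there, the argument takes the root $u^{1/p}$ without checking that $u\ge0$, and it verifies homogeneity only for nonnegative factors.

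The proof in [5] starts from a nonnegative, symmetric energy. It shows that $\beta$ is continuous, multiplicative and nonvanishing, and then applies Cauchy's theorem on continuous additive functions. Symmetry handles the negative factors, and vectors of zero energy require a limiting argument in the triangle inequality. The proof in [4] follows a similar plan.

## 3 A Direct Approach to Scale Invariance

### 3.1 The Canonical Form

The following is Theorem 3 of [1]. We make explicit two conventions of that statement: the convex function is $-\log g$, and $c$ is the normalizing constant. The proof is in Appendix A.

**Theorem 1** *A function $g$ on $\mathbb{R}^N$ is a scalable probability density with $-\log g$ convex if and only if*

$$-\log g(x)=\|x\|^p+c\quad\text{for all }x, \tag{2}$$

*where $\|\cdot\|$ is a norm, $p\ge1$, and $c=\log\int\exp(-\|x\|^p)\,dx$. This integral is finite for every norm and every $p\ge1$.*

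The idea is to compare $u$ with Euclidean length. If $2^p=\beta(2)$, then the ratio $u(x)/|x|^p$ is unchanged when $x$ is doubled, so it has a finite maximum. Substituting $\alpha x$ for $x$ multiplies this ratio by $\beta(\alpha)/|\alpha|^p$, but cannot change its maximum. The multiplier must therefore be one.

This removes the need to prove that $\beta$ is multiplicative or continuous. Cauchy's theorem is neither cited nor reproved, and symmetry is simply the case $\alpha=-1$. Table 1 compares the three proofs.

| Step | Bouman and Sauer [1] | Unser [5] | Appendix A |
|---|---|---|---|
| $u\ge0$ | not checked | assumed | part a) |
| $u(x)\neq0$ for $x\ne0$ | integral over a cylinder | not part of the result | same argument as $u\ge0$ |
| Power law | powers, roots, limits, reciprocals | properties of $\beta$, then Cauchy's theorem | one maximum |
| Symmetry | not checked | assumed | same argument as the power law |
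| Triangle inequality | two stages | convex combination, and a limit for null vectors | convex combination |

Table 1: The steps needed to show that $u^{1/p}$ is a norm.

Several ingredients are classical. The decay of a log-concave density at infinity is well known (see, for example, [7]), and we include its short proof. Dividing out the expected solution to leave a periodic function is a familiar device in the study of Cauchy's equation, for which see [8]. The convex combination which gives the triangle inequality is Minkowski's argument, and is also used in [1, 4, 5]. Our contribution is to establish positivity first and then compare maxima, which eliminates the remaining steps. The method relies on finite dimension, so it does not replace the Banach space result of [4].

### 3.2 Two Scale Factors

Once $p$ has been fixed, the proof treats each factor $\alpha$ separately. This yields a slightly stronger statement, proved in Appendix B.

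**Corollary 1** *Let $g$ be a strictly positive probability density on $\mathbb{R}^N$ with $-\log g$ convex. If (1) holds for $\alpha=2$ and for $\alpha=-3$, then $g$ has the form (2).*

Some negative factor is necessary. The density on $\mathbb{R}$ proportional to $\exp(-\max\{x,-2x\})$ is log-concave and satisfies (1) for every $\alpha\ge0$, but it is not symmetric.

## 4 Stability of the MAP Estimate

Bouman and Sauer also gave a condition, adapted from Tikhonov, under which a minimizer varies continuously with the data. In this section, $U$ and $V$ are metric spaces.

**Definition 2** *A function $h:U\to\mathbb{R}$ is quasimonotonic if it has a global minimizer $x_o$, this is its only local minimizer, and $\{x:h(x)\le b\}$ is compact for some $b>h(x_o)$.*

**Theorem 2** ([1, Theorem 1]) *Suppose that $f:U\times V\to\mathbb{R}$ is continuous and that each $f(\cdot,y)$ is quasimonotonic. Then the minimizer $\hat x(y)$ of $f(\cdot,y)$ depends continuously on $y$.*

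The proof in [1] constructs a nested sequence of sublevel sets and makes uniform estimates on the boundary of one of them. Appendix C uses a single sublevel set and no estimates. It is the standard argument for Berge's maximum theorem [9], applied locally, and it is independent of Theorem 1.

## 5 Conclusion

The canonical form of a scalable log-concave density follows from three observations. Decay at infinity makes the energy positive, the invariance of a maximum makes it absolutely homogeneous of degree $p$, and convexity makes its $p$th root a norm. Symmetry need not be assumed or proved separately, and no functional equation need be solved.

## A Appendix

Proof of Theorem 1:

($\Leftarrow$) The function $\|x\|^p$ is convex because $t^p$ is convex and increasing for $t\ge0$. Since $\|x\|\ge m|x|$ for some $m>0$, and $t^p\ge t-1$, we have $\exp(-\|x\|^p)\le\exp(1-m|x|)$. Hence $c$ is finite and $g$ is a density. Equation (1) holds with $\beta=|\alpha|^p$ and $\gamma=(|\alpha|^p-1)c$.

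($\Rightarrow$) The energy $u=\log g(0)-\log g$ is finite and convex, hence continuous, and $u(0)=0$. By continuity, (1) holds at every $x$. Subtracting it from its instance at $x=0$ gives

$$u(\alpha x)=\beta(\alpha)\,u(x). \tag{3}$$

We show that $u$ is **(a)** positive away from the origin, **(b)** absolutely homogeneous of some degree $p\ge1$, and **(c)** the $p$th power of a norm.

**a)** Log-concavity gives $\sqrt{g(z)g(2w)}\le g(z/2+w)$. Integrating over the unit ball,

$$\sqrt{g(z)}\int_{|w|\le1}\sqrt{g(2w)}\,dw\;\le\;\int_{|w|\le1}g(z/2+w)\,dw .$$

The integral on the left is a positive constant. The right side tends to zero as $|z|\to\infty$, because $g$ is integrable. Thus $u(z)\to+\infty$, and for each $x\ne0$,

$$\beta(2)^{2n}\,u(x)=u(4^nx)\to+\infty\quad\text{as }n\to\infty .$$

Therefore $u(x)>0$. By (3), $\beta(\alpha)>0$ for every $\alpha\ne0$.

**b)** Convexity and $u(0)=0$ give $u(2x)\ge2u(x)$, so $\beta(2)=2^p$ for some $p\ge1$. Define $R(x)=u(x)/|x|^p$ for $x\neq0$. For any $\alpha\neq0$, equation (3) reads

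$$R(\alpha x)=\frac{\beta(\alpha)}{|\alpha|^p}\,R(x). \tag{4}$$

In particular $R(2x)=R(x)$, so the continuous function $R$ takes all of its values on the compact shell $1\le|x|\le2$. It therefore has a maximum $M$, and $M>0$ by a). The map $x\mapsto\alpha x$ permutes the nonzero vectors, so maximizing both sides of (4) gives

$$M=\frac{\beta(\alpha)}{|\alpha|^p}\,M .$$

Hence $\beta(\alpha)=|\alpha|^p$.

**c)** Set $\|x\|=u(x)^{1/p}$. By a) and b), this vanishes only at the origin and satisfies $\|\alpha x\|=|\alpha|\,\|x\|$. For nonzero $x$ and $y$, put $s=\|x\|$ and $t=\|y\|$. Then

$$u\!\left(\frac{x+y}{s+t}\right)\le\frac{s}{s+t}\,u\!\left(\frac xs\right)+\frac{t}{s+t}\,u\!\left(\frac yt\right)=1,$$

which says that $\|x+y\|\le s+t$. So $\|\cdot\|$ is a norm, and (2) holds with $c=-\log g(0)$. This constant has the stated value because $\int g=1$. ∎

## B Appendix

Proof of Corollary 1:

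In Appendix A, the positivity of $u$ and the choice of $p$ use only the factor $2$. The argument of part b) then applies to $\alpha=-3$. Let $G$ be the set of $\alpha\neq0$ for which $u(\alpha x)=|\alpha|^pu(x)$ for all $x$. It is a multiplicative group containing $2$ and $-3$, and it is closed in $\mathbb{R}\setminus\{0\}$ because $u$ is continuous.

Since $\log 9/\log 2$ is irrational, the numbers $2^j9^k$ with $j,k\in\mathbb{Z}$ are dense in $(0,\infty)$. Hence $G$ contains all positive numbers. It also contains $-3$, so $G=\mathbb{R}\setminus\{0\}$. Part c) now applies unchanged. ∎

## C Appendix

Proof of Theorem 2:

Let $y_n\to y$, and write $x_o=\hat x(y)$. Choose $b>f(x_o,y)$ so that $K=\{x:f(x,y)\le b\}$ is compact. By continuity, $x_o$ is an interior point of $K$.

Let $z_n$ minimize $f(\cdot,y_n)$ over $K$, so that $f(z_n,y_n)\le f(x_o,y_n)$. Every subsequential limit $z$ of $(z_n)$ then satisfies $f(z,y)\le f(x_o,y)$, and so equals $x_o$. Since $K$ is compact, $z_n\to x_o$.

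For large $n$, the point $z_n$ is therefore interior to $K$, and is a local minimizer of $f(\cdot,y_n)$ on $U$. The only such point is $\hat x(y_n)$. Hence $\hat x(y_n)\to\hat x(y)$. ∎

## References

[1] C. Bouman and K. Sauer, "A Generalized Gaussian Image Model for Edge-Preserving MAP Estimation," Technical Report TR-EE 92-1, School of Electrical Engineering, Purdue University, Jan. 1992.

[2] C. Bouman and K. Sauer, "A Generalized Gaussian Image Model for Edge-Preserving MAP Estimation," *IEEE Trans. Image Processing*, vol. 2, no. 3, pp. 296-310, July 1993.

[3] S. Brette, J. Idier and A. Mohammad-Djafari, "Scale Invariant Markov Models for Bayesian Inversion of Linear Inverse Problems," arXiv:physics/0111124.

[4] M. Unser and S. Ducotterd, "Universal Architectures for the Learning of Polyhedral Norms and Convex Regularizers," arXiv:2503.19190.

[5] M. Unser, "Quasi-norms on $\mathbb{R}^d$: Characterization and Approximation by Conic Splines," arXiv:2611.06212, Nov. 2026.

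[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[7] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, "A Simple Proof of the Poincaré Inequality for a Large Class of Probability Measures Including the Log-Concave Case," *Electron. Comm. Probab.*, vol. 13, pp. 60-66, 2008.

[8] J. Aczél, *Lectures on Functional Equations and Their Applications*, Academic Press, New York, 1966.

[9] C. Berge, *Topological Spaces*, Oliver and Boyd, Edinburgh, 1963.
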